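# Minimax-SARSA Without a Greedy Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

An on-policy learner evaluates the actions that are actually played, so in a game its estimates depend on the conduct of its opponent. For this reason tabular minimax-SARSA has been known to converge to the minimax values only against an opponent that becomes greedy. In this paper we replace that assumption by necessary and sufficient conditions, for finite games with discount factor $\gamma$. Suppose that play is minimax in the limit, that every table entry is visited infinitely often, and that the learning rate at the $n$th visit is asymptotic to $c/n$. We prove that for $1/(1-\gamma)\le c<\infty$ the error of the current table, weighted by visit frequencies, vanishes exactly when the opponent breaks even in the long run. At $c=1/(1-\gamma)$ this error asymptotically equals $\gamma/(1-\gamma)$ times the learner's average winnings, whatever the opponent does. With optimistic exploration the same identity holds in finite time, with high probability and without any assumption on visits. Finally we show that the range of $c$ cannot be enlarged.

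## 1 Introduction

Reinforcement learning in the presence of another agent is commonly modeled by Markov games [Shapley, 1953; Littman, 1994]. In the zero-sum case the off-policy minimax-Q rule converges whenever all joint actions are sampled infinitely often [Szepesvári and Littman, 1999]. Its on-policy counterpart, minimax-SARSA, was introduced by Banerjee, Sen and Peng (2001). Building on the single-agent analysis of Singh *et al.* (2000), they showed that it reaches the same limit if the opponent plays greedily in the limit. As they noted, this condition can be considered restrictive. It ties every late move of the opponent to the learner's own table.

Later work has addressed neighboring questions. There are finite-time analyses of minimax-Q [Lee, 2023] and of single-agent learning with on-policy sampling [Zou *et al.*, 2019; Nanda and Chen, 2025]. Other algorithms secure the value of a game against arbitrary opponents, with guarantees on cumulative payoff [Wei *et al.*, 2017; Liu *et al.*, 2026]. Decentralized rules converge in self-play, or against opponents whose policies settle, under reachability assumptions [Sayin *et al.*, 2021; Zhang, 2026]. To our knowledge, none of this work determines against which opponents minimax-SARSA converges.

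In this paper we answer that question for the unmodified update rule. Under the remaining assumptions of Banerjee *et al.*, we first give an exact condition for convergence of the whole table, of which their theorem is a special case (Theorem 1).

Our main result concerns learning rates asymptotic to $c/n$ and the error weighted by visit frequencies. If $1/(1-\gamma)\le c<\infty$, convergence is decided by payoff alone: the opponent can prevent it only by paying the learner a nonvanishing average amount above the value of the game (Theorem 2). With optimistic exploration we obtain a finite-time form, which gives an error of $\tilde O(T^{-1/2})$ in self-play with no reachability assumption (Theorem 3).

For every other $c\in[0,\infty]$, there is a game in which an opponent prevents convergence at no average cost. For $0<c<1/(1-\gamma)$, which includes the usual rate $1/n$, it can even profit at a linear rate (Theorem 4).

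## 2 Multiagent SARSA learning

**Definition 1** *A zero-sum Markov game has a finite set of states, finite action sets for the learner and the opponent at each state, a transition law $P$, a mean reward $R$ for the learner, and a discount factor $\gamma\in(0,1)$. An entry is a triple $z=(s,a,o)$ of a state and the two agents' actions.*

We write $m$ for the number of entries, $H=1/(1-\gamma)$, and $\|\cdot\|$ for the max-norm. For a table $Q$, let $Q(s)$ be the matrix $Q(s,\cdot,\cdot)$ and $\operatorname{val}Q(s)=\max_x\min_y x^\top Q(s)y$, over mixed actions. The minimax values are the unique solution [Shapley, 1953] of

$$Q^*(z)=R(z)+\gamma\sum_{s'}P(s'\mid z)V^*(s'),\qquad V^*(s)=\operatorname{val}Q^*(s).$$

Rewards are bounded. By scaling, we take them in $[-1,1]$ and take $\|Q_0\|\le H$ for the initial table.

Let $\mathcal F_t$ be the history up to and including $z_t=(s_t,a_t,o_t)$. Given $\mathcal F_t$, the reward $r_t$ has mean $R(z_t)$ and $s_{t+1}$ has law $P(\cdot\mid z_t)$. The agents then choose mixed actions $x_{t+1},y_{t+1}$ and draw $a_{t+1},o_{t+1}$ independently from them. The opponent's choice may depend on the entire past and on knowledge of the game. The minimax-SARSA rule changes only the entry $z_t$:

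$$Q_{t+1}(z_t)=Q_t(z_t)+\alpha_t\delta_t,\qquad \delta_t=r_t+\gamma Q_t(z_{t+1})-Q_t(z_t),\tag{1}$$

where $\alpha_t\in[0,1]$ is $\mathcal F_t$-measurable. By induction $\|Q_t\|\le H$ and $|\delta_t|\le 2H$. We put $\Delta_t=Q_t-Q^*$.

**Definition 2** *Play is minimax in the limit with infinite exploration (MLIE) if*

$$\eta_t:=\operatorname{val}Q_t(s_{t+1})-\min_y x_{t+1}^\top Q_t(s_{t+1})y\longrightarrow0,$$

*and every entry $z$ satisfies $\sum_{t:z_t=z}\alpha_t=\infty$ and $\sum_{t:z_t=z}\alpha_t^2<\infty$.*

The usual example of $\eta_t\to0$ is $\epsilon$-minimax play. It uses a maximin strategy of $Q_t(s_{t+1})$, except that with probability $\epsilon_t\to0$ it picks a uniformly random action.

We call the opponent *greedy in the limit* if $\limsup g_t\le0$, where

$$g_t=x_{t+1}^\top Q_t(s_{t+1})y_{t+1}-\operatorname{val}Q_t(s_{t+1}).$$

This covers both best responses to $x_{t+1}$ and minimax play in the learner's table.

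**Definition 3** *The learner's winnings are $W_T=\sum_{t<T}\big(r_t-(1-\gamma)V^*(s_t)\big)$. The opponent breaks even if $\limsup W_T/T\le0$.*

Thus $W_T$ is the opponent's $\gamma$-regret, in the sense of Liu and Su (2020), with the game value as benchmark. In a repeated matrix game it is the learner's total reward minus $T$ times the value of the matrix.

Let $N_T(z)$ count the visits to $z$ before time $T$. We measure the error of the current table, and the average error along the path, by

$$e_T=\sum_z\frac{N_T(z)}T|\Delta_T(z)|,\qquad \bar e_T=\frac1T\sum_{t<T}|\Delta_t(z_t)|.$$

If $e_T\to0$, then $Q_T(z)\to Q^*(z)$ for each entry with $\liminf N_T(z)/T>0$. A *schedule* $(\rho_n)$ in $[0,1]$ sets $\alpha_t=\rho_{n_t}$, where $n_t=N_{t+1}(z_t)$.

## 3 Convergence against arbitrary opponents

### 3.1 Convergence of the whole table

We use the following standard averaging lemma.

**Lemma 1** *Let $X_{t+1}=(1-\beta_t)X_t+\beta_tu_t+\omega_t$, where $\beta_t\in[0,1]$, $\sum\beta_t=\infty$, $(u_t)$ is bounded and $\sum\omega_t$ converges. Then*
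$$\liminf u_t\le\liminf X_t\le\limsup X_t\le\limsup u_t.$$

**Proof:** Let $\tau_t=\sum_{k\ge t}\omega_k$, which tends to 0. Then $X_{t+1}+\tau_{t+1}=(1-\beta_t)(X_t+\tau_t)+\beta_t(u_t+\tau_t)$. Iterating from any time $t_0$ expresses $X_t+\tau_t$ as a convex combination of its value at $t_0$ and the terms $u_k+\tau_k$ with $k\ge t_0$. The weight of the former tends to 0. [QED]

We also use two standard facts about a martingale with bounded increments. With probability 1 (w.p.1) it is $o(T)$, and it converges w.p.1 on the event that its conditional variances have a finite sum. Define

$$\xi_t=r_t+\gamma V^*(s_{t+1})-Q^*(z_t),\qquad M_T=\sum_{t<T}\xi_t .$$

Then $M_T$ is such a martingale.

**Lemma 2** *Against any opponent, w.p.1 on the event that play is MLIE, $\liminf\Delta_t(z)\ge0$ for every entry $z$.*

**Proof:** Let $v_t=\operatorname{val}Q_t(s_{t+1})-V^*(s_{t+1})$, which lies between $\min\Delta_t$ and $\max\Delta_t$. Let $\zeta_t=Q_t(z_{t+1})-x_{t+1}^\top Q_t(s_{t+1})y_{t+1}$. Rule (1) becomes

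$$\Delta_{t+1}(z_t)=(1-\alpha_t)\Delta_t(z_t)+\alpha_t\gamma(v_t+g_t)+\alpha_t(\xi_t+\gamma\zeta_t).\tag{2}$$

The noise $\xi_t+\gamma\zeta_t$ is bounded and has mean zero given $\mathcal F_t$. Hence the last terms of (2) form a convergent series over the visits to each entry. Let $\underline D=\min_z\liminf\Delta_t(z)$. Since $g_t\ge-\eta_t$, Lemma 1 gives $\underline D\ge\gamma\underline D$, so $\underline D\ge0$. [QED]

To measure how far the opponent can raise an entry, we average the true advantage of the moves that follow it. Let $J_0=0$, update only the visited entry by

$$J_{t+1}(z_t)=(1-\alpha_t)J_t(z_t)+\alpha_t\big[Q^*(z_{t+1})-V^*(s_{t+1})\big],$$

and put $\ell=\max_z\limsup_tJ_t(z)$. This quantity depends only on the game, the moves and the learning rates.

**Theorem 1** *Against any opponent, w.p.1 on the event that play is MLIE,*
$$\gamma\ell\le\limsup\|Q_t-Q^*\|\le\gamma H\ell .$$
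*In particular, $Q_t\to Q^*$ if and only if $\ell=0$. This holds whenever the opponent is greedy in the limit.*

**Proof:** Let $D=\limsup\|\Delta_t\|$. By Lemma 2, $D=\max_z\limsup\Delta_t(z)$. The table $X_t=\Delta_t-\gamma J_t$ satisfies

$$X_{t+1}(z_t)=(1-\alpha_t)X_t(z_t)+\alpha_t\gamma\Delta_t(z_{t+1})+\alpha_t\xi_t .$$

By Lemmas 1 and 2, all limit points of $X_t(z)$ lie in $[0,\gamma D]$. Hence $\gamma\ell\le D\le\gamma\ell+\gamma D$, which is the stated bound. If $\limsup g_t\le0$, then Lemma 1 applied to (2) gives $D\le\gamma D$, so $D=0$. [QED]

The last assertion is the theorem of Banerjee *et al.* (2001). Theorem 1 also admits opponents that blunder infinitely often, provided the blunders average out after each entry.

### 3.2 Error and winnings

We now show that a single condition on payoff decides convergence of the weighted error. Put

$$\Phi_T=\sum_zN_T(z)\Delta_T(z),\qquad C_T=\sum_{t<T}\Delta_t(z_t).$$

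The next lemma holds on every sample path, however the agents act.

**Lemma 3** *For every constant $h$ and every $T$,*

$$\Phi_T+h\sum_z\big(Q_T(z)-Q_0(z)\big)=C_T+\sum_{t<T}(n_t+h)\alpha_t\delta_t,\tag{3}$$

$$\Big|\sum_{t<T}\delta_t-\gamma W_T-(1-\gamma)(M_T-C_T)\Big|\le4H+2\sum_{t<T}\alpha_t.\tag{4}$$

**Proof:** Step $t$ changes $\sum_z(N_t(z)+h)\Delta_t(z)$ by $\Delta_t(z_t)+(n_t+h)\alpha_t\delta_t$. Summing gives (3).

For (4), with all sums over $t<T$, write

$$\sum\delta_t=\sum r_t-(1-\gamma)\Big(C_T+\sum Q^*(z_t)\Big)+\gamma\sum\big[Q_t(z_{t+1})-Q_t(z_t)\big].$$

The last sum equals $Q_T(z_T)-Q_0(z_0)+\sum[Q_t(z_{t+1})-Q_{t+1}(z_{t+1})]$. A bracket in this expression is zero unless $z_{t+1}=z_t$, in which case its size is $\alpha_t|r_t-(1-\gamma)Q_t(z_t)|\le2\alpha_t$. The last sum therefore has size at most $2H+2\sum\alpha_t$. Next, the definition of $\xi_t$ gives

$$\sum Q^*(z_t)=\sum r_t+\gamma\sum V^*(s_t)-M_T+\gamma\big(V^*(s_T)-V^*(s_0)\big).\tag{5}$$

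Substituting (5) yields $\gamma W_T+(1-\gamma)(M_T-C_T)$, plus a boundary term of size at most $2\le 2H$. [QED]

We can now state the main theorem.

**Theorem 2** *Let the schedule satisfy $n\rho_n\to c\in(0,\infty)$. Against any opponent, w.p.1 on the event that play is MLIE,*

$$e_T+\Big(\frac cH-1\Big)\bar e_T=c\gamma\,\frac{W_T}T+o(1).\tag{6}$$

*Consequently:*

*(a) If $c\ge H$, then $\liminf W_T/T\ge0$, and $e_T\to0$ if and only if the opponent breaks even.*

*(b) If $c=H$, then $e_T=\dfrac{\gamma}{1-\gamma}\,\dfrac{W_T}{T}+o(1)$.*

**Proof:** We have $\sum_{t<T}|n_t\alpha_t-c|\le m\sum_{n\le T}|n\rho_n-c|=o(T)$. Also $\sum_{t<T}\alpha_t=o(T)$ and $M_T=o(T)$. Since $\delta_t$ is bounded, (3) with $h=0$ and (4) give

$$\Phi_T=C_T+c\gamma W_T-c(1-\gamma)C_T+o(T).$$

By Lemma 2 the negative part of $\Delta_t$ tends to zero. Thus $\Phi_T=Te_T+o(T)$ and $C_T=T\bar e_T+o(T)$. This proves (6) and (b).

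If $c\ge H$, both terms on the left of (6) are nonnegative. Hence $\liminf W_T/T\ge0$, and breaking even forces $e_T\to0$.

Conversely, let $e_T\to0$ and fix $\varepsilon>0$. At most $m(\varepsilon T+1)$ times $t<T$ have $N_t(z_t)<\varepsilon T$. Every other time $t<T$ satisfies $t\ge\varepsilon T$ and $|\Delta_t(z_t)|\le e_t/\varepsilon$. So $\limsup\bar e_T\le2Hm\varepsilon$, and therefore $\bar e_T\to0$. By (6), for every $c\in(0,\infty)$,

$$e_T\to0\quad\Longrightarrow\quad W_T/T\to0.\tag{7}$$

This completes (a). [QED]

Note that every no-regret opponent breaks even. More precisely, suppose that at each state $s$,

$$\sum_{t<T:\,s_t=s}Q^*(z_t)\le\min_o\sum_{t<T:\,s_t=s}Q^*(s,a_t,o)+o(T).$$

The minimum is at most $V^*(s)$ times the number of visits to $s$. Summing over $s$ and using (5) gives $W_T\le o(T)$. In a repeated matrix game $Q^*-R$ is constant, so this hypothesis is ordinary sublinear external regret. The opponent's strategies need not converge.

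The weights in $e_T$ cannot be dropped. Consider the *gift game*, which has one state and one action for the learner. The opponent's actions *plain*, *spare* and *gift* pay the learner 0, 0 and 1, so $V^*=0$ and $Q^*=R$. Let the opponent play spare at each time $2^i$, $i\ge1$, then gift, and plain otherwise. Then $W_T=O(\log T)$, but Lemmas 1 and 2 give $\liminf Q_t(\text{spare})\ge\gamma$. Thus rarely visited entries can be spoiled at no average cost, and for them Theorem 1 is the criterion.

### 3.3 Optimistic minimax-SARSA

Infinite exploration is itself partly an assumption on the opponent, who can refuse to play an action. We now remove it by changing only the way actions are selected. We use the rescaled linear schedule $\rho_n=H/(H+n)$ of Wainwright (2019). Fix $p\in(0,1)$ and put

$$\iota_n=\ln(8mn^2/p),\qquad b_n=6H^{3/2}\sqrt{\iota_n/n}.$$

Since $\iota_n>2$, the sequence $b_n$ decreases. Alongside (1), the learner keeps a bonus table with $B_0=2H$, writes $\bar B_t=\min(B_t,2H)$, and updates

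$$B_{t+1}(z_t)=(1-\alpha_t)B_t(z_t)+\alpha_t\big[b_{n_t}+\gamma\bar B_t(z_{t+1})\big].$$

It takes $x_{t+1}$ to be a maximin strategy of $(Q_t+\bar B_t)(s_{t+1})$.

The bonus and the proof of optimism below follow Jin *et al.* (2018) and Liu and Su (2020). Propagating uncertainty in a separate table appears in O'Donoghue *et al.* (2018). The first two papers also use rates of order $H/n$ to control accumulated errors in bounding regret. What Lemma 3 adds is an equality, whose boundary term is the error of the last table.

**Theorem 3** *For this learner, in any game and against any opponent, with probability at least $1-p$ and simultaneously for all $T\ge1$,*

$$\Big|e_T-\gamma H\frac{W_T}T\Big|\le40H^{5/2}\sqrt{\frac{m\iota_T}T}.\tag{8}$$

*If both agents use this method, then with probability at least $1-2p$ both have $e_T\le80H^{5/2}\sqrt{m\iota_T/T}$ for all $T\ge1$.*

**Proof:** We first show that $Q_t+B_t\ge Q^*$ for all $t$, with high probability. Let

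$$\lambda_{i,n}=\rho_i\prod_{j=i+1}^n(1-\rho_j)\quad(1\le i\le n),\qquad \lambda_{0,n}=\prod_{j=1}^n(1-\rho_j).$$

These weights sum to 1, and $\lambda_{0,n}\le1-\rho_1\le1/2$. For $1\le i<n$ we have $\lambda_{i+1,n}/\lambda_{i,n}=(H+i)/(i+1)\ge1$. Hence $\sum_{i\ge1}\lambda_{i,n}^2\le\rho_n\le H/n$.

Put $Y_t=r_t+\gamma(Q_t+\bar B_t)(z_{t+1})\in[-H,3H]$ and $\nu_t=Y_t-E[Y_t\mid\mathcal F_t]$. Fix $z$, let $t_i$ be the time of its $i$th visit, and set $\nu_{t_i}=0$ if that visit never occurs. The Azuma–Hoeffding inequality gives

$$\Pr\Big(\sum_{i=1}^n\lambda_{i,n}\nu_{t_i}<-\frac{b_n}2\Big)\le e^{-\iota_n},\qquad \Pr\big(|M_T|>H\sqrt{2T\iota_T}\big)\le2e^{-\iota_T}.$$

Summed over all $z$, $n$ and $T$, these probabilities total less than $p$. We work outside all these events.

Clearly $Q_0+B_0\ge Q^*$. Whenever $Q_k+B_k\ge Q^*$, we also have $Q_k+\bar B_k\ge Q^*$, and the maximin choice of $x_{k+1}$ gives $E[Y_k\mid\mathcal F_k]\ge Q^*(z_k)$. If this holds for all $k<t$, and $n=N_t(z)\ge1$, then

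$$(Q_t+B_t-Q^*)(z)\ge\sum_{i=1}^n\lambda_{i,n}(\nu_{t_i}+b_i)\ge-\frac{b_n}2+\frac{b_n}2=0 .$$

By induction $\Delta_t\ge-B_t$ for all $t$. Therefore

$$0\le Te_T-\Phi_T\le2\Psi_T,\qquad\text{where }\Psi_T=\sum_z(H+N_T(z))B_T(z).\tag{9}$$

We next bound $\Psi_T$. Since $B_{t+1}\ge(1-\alpha_t)B_t$, we have $\bar B_t\le\bar B_{t+1}+2H\alpha_t$. Using $H-1=\gamma H$,

$$\begin{aligned}\Psi_{t+1}-\Psi_t&=Hb_{n_t}+\gamma H\big[\bar B_t(z_{t+1})-B_t(z_t)\big]\\&\le Hb_{n_t}+\gamma H\big[\bar B_{t+1}(z_{t+1})-\bar B_t(z_t)+2H\alpha_t\big].\end{aligned}$$

Now $\Psi_0=2mH^2$ and $\sum_{t<T}\alpha_t\le mH\ln(1+T)\le mH\iota_T$. By the Cauchy–Schwarz inequality, $\sum_{t<T}b_{n_t}\le12H^{3/2}\sqrt{mT\iota_T}$. Telescoping gives

$$\Psi_T\le12H^{5/2}\sqrt{mT\iota_T}+4mH^3\iota_T.\tag{10}$$

Finally, apply Lemma 3 with $h=H$. Here $(n_t+H)\alpha_t=H$, so $C_T$ cancels, leaving

$$|\Phi_T-\gamma HW_T-M_T|\le2mH^2+4H^2+2mH^2\iota_T\le5mH^2\iota_T.\tag{11}$$

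Together, (9)–(11) give

$$|Te_T-\gamma HW_T|\le26H^{5/2}\sqrt{mT\iota_T}+13mH^3\iota_T.$$

This implies (8) when $T\ge mH\iota_T$. Otherwise (8) is immediate, because its left side is at most $4H$.

In self-play the two agents' winnings are $W_T$ and $-W_T$. Adding their two instances of (8) bounds the sum of their errors, and proves the last assertion. [QED]

The dependence on $m$ and $T$ in (8) is best possible for this rule, up to logarithms. Take one state, one action for the learner, and $m$ opponent actions played cyclically, with independent fair rewards $\pm1$ and $Q_0=0$. At $T=mn$, each $Q_T(z)$ is a linear combination of the rewards with fixed nonnegative coefficients, $n$ of which sum to at least $1/2$. Khintchine's inequality gives $E[e_T]\ge\sqrt{m/(8T)}$, while $E[W_T]=0$.

## 4 Counterexamples in Competitive Domains

We now show that the range of $c$ in Theorem 2(a) is exact. Manipulating a learner through its memory of past payoffs is a known idea [Deng *et al.*, 2019; Arslantas *et al.*, 2024]. Here the manipulation must work for every $c$ up to the threshold, and must keep the opponent ahead at all large times.

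**Theorem 4** *Fix $\gamma\in(0,1)$ and a schedule with $\sum\rho_n=\infty$, $\sum\rho_n^2<\infty$ and $n\rho_n\to c$, where $0\le c<H$ or $c=\infty$. Let the learner play $\epsilon$-minimax with $1/(t+1)\le\epsilon_t\to0$. There are a game and an opponent such that, w.p.1, play is MLIE, the opponent breaks even, and $\limsup e_T>0$. If $0<c<H$, the opponent's actions can be fixed in advance, and $\limsup W_T/T<0$.*

**Proof:** We treat three cases.

**Case 1: $0<c<H$.** Define

$$I(K)=\int_1^2(1-x^{-c})\,dx+(2^c-1)\int_2^Kx^{-c}\,dx .$$

As $K\to\infty$, this tends to $c/(c-1)$ if $c>1$, and to $\infty$ if $c\le1$. For $c>1$, the inequality $c<H$ is equivalent to $\gamma c/(c-1)>1$. We can therefore fix an integer $K\ge\max(3,c)$ and numbers $\theta\in(0,1]$, $\mu>0$ with

$$\gamma I(K)/(1+\theta)\ge1+2\mu.\tag{12}$$

A small $\sigma\in(0,\theta/10]$ will be chosen below. Given $\sigma$, take integers $L\ge1$ and $k$ with $\gamma^LH\le\sigma^2$ and $k\ge3K^2/(\mu\sigma)$. Constants in $O(\sigma)$ and $O(\sigma^2)$ will depend only on $c$ and $\theta$.

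*The game.* Play consists of rounds of $L+3$ steps.

1. At a hub, the opponent selects one of $k$ booths, each a separate state.
2. At the booth, the learner chooses $a\in\{-1,+1\}$. The opponent simultaneously *bets*, giving reward $a$, or *passes*, giving reward $-\theta a$.
3. At a till, the opponent pays the learner either 0 or a gift $\sigma$.
4. Play moves through a corridor of $L$ states without choices and returns to the hub.

All other rewards are 0. Every reward matrix has value 0, so $V^*=0$, $Q^*=R$, and $W_T$ is the total reward.

*The opponent.* In stage $i=1,2,\dots$ it plays one block of rounds at each booth in turn. A block begins with $\lceil K^i/i\rceil$ passes without gifts. It continues with bets numbered $n=K^i,\dots,K^{i+1}-1$, and bet $n$ is followed by a gift exactly when $n<2K^i$. Let $\chi_n$ be the indicator of this gift. At each booth the bets are thus numbered consecutively from $K$ onward.

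Stage $i$ ends by time $O(K^i)$. So the conditional probabilities that a given action meets a pass at a given booth sum to at least a constant times $\sum1/i=\infty$. The same holds for bets. By the conditional Borel–Cantelli lemma, every booth entry is visited infinitely often. The other entries are too, by construction, so play is MLIE.

*First bounds.* Apply Lemma 1 backward along the corridor. Its first entry has $\limsup|Q_t|\le\gamma^LH\le\sigma^2$. Applying the lemma next to the till and then to the booths, we find that eventually

$$|\Delta_t|\le\sigma^2\ \text{ on till and pass entries},\qquad|\Delta_t|\le2\sigma\ \text{ on bet entries}.\tag{13}$$

*The learner's response.* Fix a booth. Let $D_n^a$ be the error of its entry $(a,\text{bet})$ just before bet $n$, and let $u_n$ be the mean of the learner's mixed action at that bet.

Suppose that $n$ is large and $|D_n^a-d|\le\kappa$ for both $a$, where $|d|\le1$ and $\kappa\ge\sigma^2$. According to the table, a mixed action with mean $u$ then guarantees an amount within $\kappa$ of $\min(u+d,-\theta u)$. This function peaks at $-d/(1+\theta)$ and falls with slope at least $\theta$ on each side. Since $\eta_t\to0$,

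$$\Big|u_n+\frac d{1+\theta}\Big|\le\frac{2\kappa+o(1)}\theta.\tag{14}$$

Taking $d=0$ and $\kappa=2\sigma$ gives $|u_n|\le5\sigma/\theta\le1/2$ eventually.

*The bet entries.* Action $a$ therefore has probability $p_n^a=\frac12+O(\sigma)$ at bet $n$. By the martingale strong law, its number of earlier uses against bets at this booth is eventually $n(\frac12+O(\sigma))$, and at least $n/5$. Let $\beta_n^a$ be the learning rate that applies if $a$ is played at bet $n$. Then eventually $n\beta_n^a=2c+O(\sigma)$.

With $\mathbf 1_n^a$ the indicator that $a$ is played, rule (1) reads

$$D_{n+1}^a=D_n^a+\mathbf 1_n^a\beta_n^aw_n^a,\qquad w_n^a=\gamma\sigma\chi_n+\gamma\Delta_n^{\rm till}-D_n^a,$$

where $\Delta_n^{\rm till}$ is the current error of the till entry that follows the bet. Both $\beta_n^a$ and $w_n^a$ are determined before the bet, and $|w_n^a|\le4\sigma$ eventually by (13). Hence

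$$D_{n+1}^a=D_n^a+\frac cn\big(\gamma\sigma\chi_n-D_n^a+O(\sigma^2)\big)+(\mathbf 1_n^a-p_n^a)\beta_n^aw_n^a .$$

The last terms are martingale differences of size $O(1/n)$, so their series converges.

Define $d_K=0$ and $d_{n+1}=d_n+\frac cn(\chi_n-d_n)$, so that $d_n\in[0,1]$. Lemma 1 gives $\limsup|D_n^a-\gamma\sigma d_n|=O(\sigma^2)$. A second use of (14) shows that eventually

$$u_n=-\frac{\gamma\sigma d_n}{1+\theta}+O(\sigma^2).\tag{15}$$

*The payoff of a block.* As $n_1\to\infty$, we have $\prod_{n=n_1}^{n_2-1}(1-c/n)=(n_1/n_2)^c(1+o(1))$ uniformly in $n_2\ge n_1$. Write $x=n/K^i$. Since $d_{K^i}\ge0$, it follows that

$$d_n\ge\begin{cases}1-x^{-c}-o(1),&1\le x\le2,\\(2^c-1)x^{-c}-o(1),&2\le x\le K.\end{cases}$$

Thus the sum of $d_n$ over a block of stage $i$ is at least $K^i(I(K)-o(1))$.

The gifts in that block total $\sigma K^i$. The passes, and the deviations of the bet rewards from their means $u_n$, contribute $o(K^i)$. By (12) and (15), the learner's total reward in the block is at most

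$$K^i\big(-2\mu\sigma+K\cdot O(\sigma^2)+o(1)\big).$$

Choose $\sigma$ so that the term $K\cdot O(\sigma^2)$ is at most $\mu\sigma/2$. This is legitimate because its constant does not depend on $k$ or $L$. Then every sufficiently late block of stage $i$ pays at most $-\mu\sigma K^i$.

*The payoff at all times.* Let $T$ lie in a late stage $i$. The $k$ blocks of stage $i-1$ paid at most $-k\mu\sigma K^{i-1}\le-3K^{i+1}$ in total. All but finitely many of the other completed blocks paid a negative amount. The unfinished block has at most $K^{i+1}$ rounds, each paying at most 2. Hence $W_T\le-K^{i+1}+O(1)$, while $T=O(K^i)$. So $\limsup W_T/T<0$, and (7) shows that $e_T$ does not tend to 0.

**Case 2: $c=\infty$.** Use the gift game without the spare action. Let $l_i$ be the least integer such that the $l_i$ rates starting from $\rho_{2^i}$ sum to at least 1. Since $n\rho_n\to\infty$, we have $l_i=o(2^i)$.

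The opponent plays plain, but for each large $i$ it inserts a gift after each of the $l_i$ plays of plain starting from the $2^i$th. Then $W_T=o(T)$, and plain has frequency tending to 1. By Lemma 2, $Q_t(\text{plain})\ge-o(1)$ and $Q_t(\text{gift})\ge1-o(1)$. So each burst ends with $Q_t(\text{plain})\ge\gamma(1-e^{-1})-o(1)$, and $\limsup e_T>0$.

**Case 3: $c=0$.** Use the gift game. In stage $q=3,4,\dots$ the opponent repeats the pattern consisting of spare, gift, and $q-2$ plays of plain. It stops at the first completion of a pattern at which the current time $t$ satisfies

$$Q_t(\text{spare})\ge\frac\gamma2,\qquad N_t(\text{spare})\ge\frac t{2q},\qquad N_t(\text{gift})\le\frac{2t}q,\qquad\sup_{n\ge t/(2q)}n\rho_n\le\frac1{8q}.$$

Such a time exists: if the pattern were repeated forever, all four conditions would eventually hold, the first by Lemmas 1 and 2. The opponent then ends the stage by playing spare $t$ more times.

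The learning rates of these $t$ updates sum to at most $1/4$. Each update multiplies $Q(\text{spare})$ by $1-(1-\gamma)\rho_n$, since the next action is again spare. Hence $Q_{2t}(\text{spare})\ge3\gamma/8$ and $e_{2t}\ge3\gamma/16$. Throughout stage $q+1$ we have $W_T\le2T/q+T/(q+1)+1$, so $W_T=o(T)$. [QED]

## 5 Consequences in General-sum Domains

Banerjee *et al.* (2001) also ran minimax-SARSA in a general-sum domain, where $Q^*$ describes the learner's security level. Theorems 1 and 2 and the bound (8) never use the other agent's rewards. They therefore hold unchanged in such domains, with $W_T$ the learner's surplus over that level.

For example, suppose that play is MLIE, that $c=H$, and that cooperation gives the learner an average surplus $w>0$. Then $e_T\to\gamma Hw$. More generally, by (7), an MLIE learner with any $c\in(0,\infty)$ cannot both keep a positive average surplus and converge to its minimax table.

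## 6 Conclusion and Future work

Greedy play by the opponent is not needed for tabular minimax-SARSA to converge. Under MLIE play, the whole table converges exactly when $\ell=0$. Among schedules for which $n\rho_n$ has a limit $c\in[0,\infty]$, the visit-weighted error vanishes in every game and against every break-even opponent exactly when $1/(1-\gamma)\le c<\infty$. At the lower endpoint, that error is asymptotically a fixed multiple of the learner's average winnings.

We have not shown that the factor $H^{5/2}$ in Theorem 3 is optimal. It also remains to be seen whether Lemma 3 has useful analogues for eligibility traces and for function approximation.
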